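\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The Worst-Case Value of Intercepted Acknowledgments in Denial-of-Service Attacks Against Real-Time Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much of the damage that a jammer does to a monitoring system is due to the acknowledgments it overhears. We consider $N$ sources that transmit in every slot over independent memoryless erasure channels, and an adversary that cannot read the packets and jams at most $M<N$ channels per slot. The sources are stationary reversible Markov chains with nonnegative eigenvalues, and the damage is the increase in the average age of incorrect information. We determine exactly, for every $N$ and $M$, the worst-case ratio of the optimal damage with acknowledgments to the optimal damage without them, over all such heterogeneous systems. The ratio is at most $(1+\frac12\ln\frac NM)^2$, and tends to this value when $N$ and $M$ grow in proportion. We also find the exact worst-case ratio for delayed acknowledgments, and for a single source attacked with a limited duty cycle. Finally, we prove that an adversary that hears only the channels it is jamming gains at most a factor $5/2$, and that no smaller constant works for all $N$.
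\end{abstract}

\begin{IEEEkeywords}
acknowledgments, adaptivity gap, age of incorrect information, cyber-physical systems, jamming policies, restless bandits.
\end{IEEEkeywords}

\section{Introduction}
A cyber-physical system acts on the reports of its sensors, and an adversary can degrade it simply by jamming those reports. Encryption hides what a packet says, but the acknowledgment (ACK) or negative acknowledgment (NACK) that follows it may still reveal whether it arrived. An adversary with little energy can use this information to wait for a natural outage and then prolong it. A designer who considers removing or delaying the feedback needs to know how large this advantage can be.

Our performance index is the age of incorrect information (AoII) of Maatouk~\emph{et~al.}~\cite{aoii}, and our starting point is the model of Kriouile~\emph{et~al.}~\cite{source}. There, binary Markov sources transmit in every slot, so that their traffic does not reveal when the monitor is wrong, and the adversary estimates the AoII from the ACK/NACK messages. That work derives an optimal threshold attack on one source, and a Whittle index heuristic for jamming $M$ out of $N$ channels. Note, however, that a source that transmits in every slot has no use for acknowledgments. In this model, the adversary is their only user. We therefore ask what they are worth to it.

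Previous research has mostly optimized the attack for a given information pattern. For remote estimation of linear systems, Zhang~\emph{et~al.}~\cite{zhang} and Qin~\emph{et~al.}~\cite{qin} derived optimal open-loop schedules, which group the attacks together, and Ren~\emph{et~al.}~\cite{ren} studied feedback policies that allocate attacks among several channels. Ding~\emph{et~al.}~\cite{ding} formulated a game in which the acknowledgments are hidden from the attacker. Badishi~\emph{et~al.}~\cite{dark} designed a port-hopping defense against attackers that eavesdrop with a delay. Among works on freshness metrics, Xiao and Sun~\cite{xiao} solved a jamming game for the age of information, and Kriouile~\emph{et~al.}~\cite{omni} found the optimal attack on one source when the adversary knows the AoII. The quantity that we study is an adaptivity gap in the sense of Dean~\emph{et~al.}~\cite{dean}. We are not aware of an earlier bound on this gap for attacks against the AoII.

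\subsection{Overview and Organization}
We call an adversary \emph{blind} if it observes nothing, and we compare the optimal damage of other adversaries with that of the blind one. The sources are stationary and reversible with nonnegative eigenvalues, which includes those of~\cite{source}. The channels are independent and memoryless, and all parameters may differ across subsystems. Table~\ref{tab:results} lists our multi-source results, in terms of
\begin{equation}\label{eq:H}
H_1=\sum_{j=M+1}^N\frac1j,\qquad H_2=\sum_{j=M+1}^N\frac1{j^2}.
\end{equation}
Each entry is an exact supremum, and is approached by identical binary subsystems. The optimal attack with feedback solves a restless bandit problem, which we do not need to solve. We instead charge each stretch of losses to the first packet in it that the channel would have delivered. The resulting charges are independent across channels and are unaffected by the adversary's actions. This reduces the problem to order statistics.

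\begin{table}[h]
\centering
\caption{Worst-case ratio of the optimal damage to the optimal blind damage.}
\label{tab:results}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
The adversary observes & Ratio & Result\\\hline
the AoII (binary sources) & $N/M$ & Proposition~\ref{prop:omni}\\
all ACK/NACK messages & $(1+H_1/2)^2+H_2/4$ & Theorem~\ref{thm:multi}\\
the same, with normalized delay at least $\ell$ & $1+e^{-\ell}\big[(1+\ell/2)H_1+(H_1^2+H_2)/4\big]$ & Theorem~\ref{thm:multi}\\
ACK/NACK messages on jammed channels only & $5/2$ (supremum also over $N$) & Theorem~\ref{thm:narrow}\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:single} develops the tools and treats a single source. Section~\ref{sec:multi} treats several sources. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} concludes.

\section{Single-Source Scenario}\label{sec:single}
In this section, we describe the model and derive a representation of the expected AoII. We then bound the damage of an arbitrary policy, and obtain the worst-case value of the feedback under a duty-cycle constraint.

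\subsection{Networked System Model}
\begin{definition}
A source $(X(t))_{t\ge0}$ is \emph{admissible} if it is a stationary, irreducible and reversible Markov chain on a finite set of at least two states, and its transition matrix has no negative eigenvalue.
\end{definition}
Examples are reversible chains that stay in place with probability at least $1/2$, and periodically sampled reversible continuous-time chains. By a \emph{binary source} we mean the admissible source of~\cite{source}, which switches between two states with probability $r\in(0,1/2]$. Except in Remark~\ref{rem:neg}, all sources are admissible.

The source sends its state in every slot $t\ge1$. Let $c(t)$ and $\sigma(t)$, $t\in\mathbb Z$, be Bernoulli variables with means $p\in(0,1)$ and $q\in(0,1]$. They indicate a good channel and an effective jamming attempt, respectively; their values for $t\le0$ serve only in the analysis. These variables, the source, and the adversary's private randomness are mutually independent. We write $d(t)=1$ if the adversary jams slot $t$, and $d(t)=0$ otherwise. The packet is delivered within the slot if and only if $c(t)=1$ and $d(t)\sigma(t)=0$, and an ACK or a NACK reports the outcome. Set
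\[
a=1-p,\qquad b=1-p+pq,\qquad \nu=-\ln a .
\]
Thus $a$ and $b$ are the loss probabilities without and with jamming.

A policy is \emph{blind} if it depends only on private randomness. It has \emph{delay} $\tau\in\{0,1,\dots\}$ if $d(t)$ may also depend on the ACK/NACK messages of the slots up to $t-\tau-1$. We call $\nu\tau$ the \emph{normalized delay}. The adversary of~\cite{source} has delay $0$.

\subsection{Performance Index and Its Dynamics}
The monitor's estimate $\hat X(t)$ is the last delivered state, with a delivery at time $0$. The AoII is
\[
\Delta(t)=t-\max\{u\le t: X(u)=\hat X(u)\}.
\]
Let $k(t)$ be the time since the last delivery. Under the above policies, the deliveries are independent of the source. Hence $\E\Delta(t)=\E s_{k(t)}$, where
\[
s_k=\E\big[k-\max\{u\le k:X(u)=X(0)\}\big].
\]
We have $s_0=0$, and we put $\delta_n=s_n-s_{n-1}$. For a binary source, $\delta_n=(1-r)^n-(1-2r)^n$, as noted in~\cite{source}. The next lemma extends this formula. It uses eigenvalue interlacing, as Brown~\cite{brown} did for hitting times.

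\begin{lemma}\label{lem:spec}
There is a bounded function $\xi\ge0$ on $[0,1]$, vanishing near $1$, such that
\begin{equation}\label{eq:spec}
\delta_n=\int_0^1 ny^{n-1}\xi(y)\,dy,\qquad n\ge1 .
\end{equation}
In particular, $\delta_n$ is nonnegative and decays geometrically. Moreover, $\delta_1>0$.
\end{lemma}
\begin{IEEEproof}
Let $P$ be the transition matrix, and condition on $X(0)=x$. Let $u_k=P^k(x,x)$, and let $f_j$ be the probability that the chain avoids $x$ at times $1,\dots,j$, with $f_0=1$. Denote their generating functions by $U$ and $F$. The last visit to $x$ up to time $k$ occurs at $k-j$ with probability $u_{k-j}f_j$. Therefore $U(z)F(z)=1/(1-z)$, and the conditional version of $s_k$ has generating function $zF'(z)U(z)$. Its increments have generating function $zF'(z)/F(z)$.

Let $1=\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $P$. Let $\mu_1\ge\mu_2\ge\cdots$ be those of the matrix $P_x$ obtained by deleting row and column $x$. By reversibility, $P$ is diagonally similar to a symmetric matrix, so Cauchy's interlacing theorem gives $\mu_j\ge\kappa_{j+1}\ge0$. Irreducibility gives $\mu_1<1$. By Cramer's rule, $U(z)=\det(I-zP_x)/\det(I-zP)$. Consequently,
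\[
F(z)=\prod_j\frac{1-\kappa_{j+1}z}{1-\mu_jz},\qquad
\frac{zF'(z)}{F(z)}=\sum_{n\ge1}z^n\sum_j\big(\mu_j^n-\kappa_{j+1}^n\big).
\]
We obtain \eqref{eq:spec} by taking $\xi$ to be the stationary average over $x$ of $\sum_j\ind_{[\kappa_{j+1},\mu_j]}$. Finally, $\delta_1=\Pr(X(1)\ne X(0))>0$.
\end{IEEEproof}

\subsection{Problem Statement}
Let $G_T$ be the value of $\sum_{t=1}^T\E\Delta(t)$ under a given policy, minus its value without jamming. The \emph{damage} of the policy is $D=\liminf_{T\to\infty}G_T/T$. If packets are lost independently with probability $f$, the average AoII is $\sum_n\delta_nf^n$. Since $b-a=pq$, the damage of jamming in every slot is
\begin{equation}\label{eq:g}
g=\sum_{n\ge1}\delta_n(b^n-a^n)=pq\sum_{i,j\ge0}a^ib^j\delta_{i+j+1}>0.
\end{equation}
Fix a duty cycle $\alpha\in(0,1)$, and require that
\begin{equation}\label{eq:duty}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E d(t)\le\alpha .
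\end{equation}
Let $D_{\rm bl}$ and $D_\tau$ be the suprema of the damage, subject to \eqref{eq:duty}, over blind policies and over policies with delay $\tau$. We seek the worst case of $D_\tau/D_{\rm bl}$.

\subsection{Bounds on the Damage}
The age $k(t)$ depends on past attacks. We work instead with the length of the natural outage that precedes slot $t$,
\[
K(t)=\min\{i\ge0:c(t-1-i)=1\}.
\]
Under every policy, $K(t)$ has the law of a geometric variable $Y$ with $\Pr(Y\ge i)=a^i$. Define
\[
w(k)=pq\sum_{i=0}^k\sum_{j\ge0}b^j\delta_{i+j+1},\qquad
w^-(k)=pq\sum_{i=0}^k\sum_{j\ge0}a^j\delta_{i+j+1}.
\]
Both functions are bounded and nondecreasing, and $\E w(Y)=g$ by \eqref{eq:g}.

\begin{lemma}\label{lem:charge}
Suppose that $d(t)$ is determined by private randomness and by the variables $c,\sigma$ of the slots before $t$, possibly including those of other independent channels. Then, with $C_0=\sum_nn^2\delta_n<\infty$,
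\begin{equation}\label{eq:charge}
\sum_{t=1}^T\E\big[d(t)w^-(K(t))\big]-C_0\ \le\ G_T\ \le\ \sum_{t=1}^T\E\big[d(t)w(K(t))\big].
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $s_{k(t)}=\sum_{n=1}^t\delta_n\ind\{\text{packets }t-n+1,\dots,t\text{ are lost}\}$. An interval of slots on which $c=0$ is lost with or without jamming. Hence, summing over the nonempty integer intervals $I$,
\begin{equation}\label{eq:intervals}
G_T=\sum_{I\subseteq[1,T]}\delta_{|I|}\Pr\big(\text{all packets in $I$ are lost, and $c(t)=1$ for some $t\in I$}\big).
\end{equation}
We split each event according to the first $t\in I$ with $c(t)=1$, and write $I=[t-i,t+j]$. The resulting event says that $K(t)\ge i$, that $d(t)=c(t)=\sigma(t)=1$, and that the next $j$ packets are lost. Given the past, each of these packets is lost with probability $a$ or $b$. The probability of the event therefore lies between $pqa^j\,\E[d(t)\ind\{K(t)\ge i\}]$ and $pqb^j\,\E[d(t)\ind\{K(t)\ge i\}]$.

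Now multiply by $\delta_{i+j+1}$, and sum over $1\le t\le T$, $0\le i<t$ and $0\le j\le T-t$. Extending the sum to all $i,j\ge0$ can only increase the upper bound. For each $(i,j)$, it adds at most $i+j$ values of $t$, so it changes the lower bound by at most $C_0$.
\end{IEEEproof}

In the next two lemmas, we compare $w(Y)/g$ with a random variable that depends on neither the source nor the channel. Throughout, $\eta,\eta',\eta_i,\eta_i'$ are independent exponential variables of mean one, so that $\lfloor\eta/\nu\rfloor$ has the law of $Y$. Let
\[
m(n)=\E w(n+Y),\qquad \psi(x)=\frac x2+\frac{x^2}4,\qquad h(x)=\E\psi(x+\eta)=\Big(1+\frac x2\Big)^2 .
\]

\begin{lemma}\label{lem:incr}
For all integers $n\ge n'\ge0$, we have $m(n)-m(n')\le g\,[h(\nu n)-h(\nu n')]$. In particular, $m(n)\le g\,h(\nu n)$.
\end{lemma}
\begin{IEEEproof}
It suffices to take $n'=n-1$. For $0<y<1$, put
\[
R_n(y)=\sum_{i,j\ge0}a^ib^j(n+i+j+1)y^{n+i+j}=\frac{y^n(n+C(y))}{(1-ay)(1-by)},
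\]
where
\[
C(y)=1+\frac{ay}{1-ay}+\frac{by}{1-by}\ge\frac{1+ay}{1-ay}.
\]
By Lemma~\ref{lem:spec},
\[
g=pq\int_0^1R_0\,\xi\,dy,\qquad
m(n)-m(n-1)=p^2q\sum_{i,j\ge0}a^ib^j\delta_{n+i+j+1}=p^2q\int_0^1R_n\,\xi\,dy .
\]
Moreover,
\[
\frac{R_n(y)}{R_0(y)}\le y^n\Big(1+n\,\frac{1-ay}{1+ay}\Big).
\]
The logarithmic derivative of the right side is at least $n/y-2an/(1+ay)^2\ge0$. The right side is thus at most its value $1+n\theta$ at $y=1$, where $\theta=(1-a)/(1+a)=\tanh(\nu/2)\le\nu/2$. As $p=2\theta/(1+\theta)$, we get
\[
\frac{m(n)-m(n-1)}g\le\frac{2\theta(1+n\theta)}{1+\theta}\le2\theta\big(1+(n-1)\theta\big)\le\nu+\frac{(2n-1)\nu^2}4 .
\]
The last expression equals $h(\nu n)-h(\nu(n-1))$. The final claim follows from $m(0)=g$ and $h(0)=1$.
\end{IEEEproof}

For $\ell,x\ge0$, define
\begin{align}
\psi_\ell(x)&=1+e^{-\ell}\big[\psi(\ell+x)-h(\ell)\big],\nonumber\\
\gamma_\ell(x)&=\E\psi_\ell(x+\eta)=1+e^{-\ell}\big[h(\ell+x)-h(\ell)\big]
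=1+e^{-\ell}\Big[\Big(1+\frac\ell2\Big)x+\frac{x^2}4\Big].\label{eq:gamma}
\end{align}
The function $\psi_\ell$ is increasing, with $\psi_\ell(0)=1-e^{-\ell}(1+\ell/2)\ge0$, and $\gamma_\ell(x)$ is nonincreasing in $\ell$. Since $\eta$ is memoryless,
\begin{equation}\label{eq:stop}
\E\big(\psi_\ell(\eta)-\psi_\ell(x)\big)^+=e^{-x}\big(\gamma_\ell(x)-\psi_\ell(x)\big).
\end{equation}

\begin{lemma}\label{lem:order}
Suppose that $\nu\tau\ge\ell$, and let $W(t)=\E[w(K(t))\mid c(u),\,u\le t-\tau-1]/g$. Then
\[
\E(W(t)-\beta)^+\le\E(\psi_\ell(\eta)-\beta)^+\qquad\text{for all }\beta\in\mathbb R .
\]
\end{lemma}
\begin{IEEEproof}
With probability $a^\tau$, we have $c=0$ in all $\tau$ slots before $t$, and then $K(t)=\tau+K(t-\tau)$. Otherwise, $K(t)$ is determined by these slots. Since $g=\E[w(Y)\ind\{Y<\tau\}]+a^\tau m(\tau)$, it follows that
\[
W(t)=1+a^\tau\big[w(\tau+K(t-\tau))-m(\tau)\big]/g .
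\]
The event $\{W(t)>\beta\}$ is therefore either empty, in which case there is nothing to prove, or of the form $\{K(t-\tau)\ge n\}$. In the latter case, Lemma~\ref{lem:incr} gives
\begin{align*}
\E(W(t)-\beta)^+&=a^n\Big(1+a^\tau\frac{m(\tau+n)-m(\tau)}g-\beta\Big)
\le e^{-\nu n}\big(\gamma_{\nu\tau}(\nu n)-\beta\big)\\
&\le e^{-\nu n}\big(\gamma_\ell(\nu n)-\beta\big)=\E\big[(\psi_\ell(\eta)-\beta)\ind\{\eta\ge\nu n\}\big].
\end{align*}
The last expectation is at most $\E(\psi_\ell(\eta)-\beta)^+$.
\end{IEEEproof}

\subsection{Worst-Case Value of the Feedback}
These bounds become tight for weak jamming of a slow binary source over a lossy channel. By the \emph{extremal limit} we mean the iterated limit inferior as $q\to0$, then $r\to0$, and then $p\to0$. Note that $w^-(k)/g\le\sum_nn\delta_n/\delta_1$, uniformly in $k$ and $q$. For a binary source, $\delta_n/r\le n$, and $\delta_n/r\to n$ as $r\to0$. Dominated convergence gives
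\begin{equation}\label{eq:limit}
v_p(k):=\lim_{r\to0}\lim_{q\to0}\frac{w^-(k)}g=\frac{p^2k(k+1)/2+p(k+1)}{2-p},
\qquad v_p(k)\to\psi(x)\ \text{ if $p\to0$ and $\nu k\to x$}.
\end{equation}
We state the next lemma for several subsystems, as we use it again in Section~\ref{sec:multi}.

\begin{lemma}\label{lem:sharp}
Fix $N\ge1$, $\ell\ge0$, and a map $\pi:[0,\infty)^N\to\{0,1\}^N$ that is continuous almost everywhere. Take $N$ independent identical binary subsystems and $\tau=\lceil\ell/\nu\rceil$. For $t>\tau$, jam channel $i$ according to
\[
d_i(t)=\pi_i\big(\nu k_1(t-\tau-1),\dots,\nu k_N(t-\tau-1)\big),
\]
and do not jam earlier. If $D$ is the total damage, the extremal limit of $D/g$ is at least $\E\sum_i\pi_i(\eta_1,\dots,\eta_N)\psi_\ell(\eta_i)$.
\end{lemma}
\begin{IEEEproof}
Let $u$ be the last slot up to $t-\tau-1$ with $c_i(u)=1$. If $u\ge1$ and $\sigma_i(u)=0$, then $k_i(t-\tau-1)=K_i(t-\tau)$. Hence
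\begin{equation}\label{eq:agree}
\Pr\big(k_i(t-\tau-1)\ne K_i(t-\tau)\big)\le q+a^{t-\tau-1}.
\end{equation}
By Lemma~\ref{lem:charge}, for fixed $N$, $p$ and $r$,
\[
\frac Dg\ge\E\sum_i\pi_i\big(\nu K_1(t-\tau),\dots,\nu K_N(t-\tau)\big)\frac{w^-(K_i(t))}g-O(q),
\]
and the expectation does not depend on $t$. We realize the joint law by setting $K_i(t-\tau)=\lfloor\eta_i/\nu\rfloor$, with $K_i(t)=\lfloor\eta_i'/\nu\rfloor$ if $\eta_i'<\nu\tau$, and $K_i(t)=\tau+K_i(t-\tau)$ otherwise. As $p\to0$, almost surely $\nu K_i(t-\tau)\to\eta_i$ and $\nu K_i(t)\to\zeta_i$, where $\zeta_i=\eta_i'$ if $\eta_i'<\ell$, and $\zeta_i=\ell+\eta_i$ otherwise. By \eqref{eq:limit} and Fatou's lemma, the extremal limit is at least $\E\sum_i\pi_i(\eta_1,\dots,\eta_N)\psi(\zeta_i)$. Finally,
\[
\E[\psi(\zeta_i)\mid\eta_1,\dots,\eta_N]=1-e^{-\ell}h(\ell)+e^{-\ell}\psi(\ell+\eta_i)=\psi_\ell(\eta_i),
\]
which gives the claim.
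\end{IEEEproof}

\begin{theorem}\label{thm:single}
Let $\alpha\in(0,1)$ and $\ell\ge0$. For every admissible source, $D_{\rm bl}=\alpha g$. Moreover,
\[
\sup\frac{D_\tau}{D_{\rm bl}}=\gamma_\ell\Big(\ln\frac1\alpha\Big),
\]
where the supremum is over all admissible sources and all $p,q,\tau$ with $\nu\tau\ge\ell$. It is unchanged if only binary sources are allowed. For $\tau=0$, the supremum equals $(1+\frac12\ln\frac1\alpha)^2$.
\end{theorem}
\begin{IEEEproof}
A blind action is independent of $K(t)$, so Lemma~\ref{lem:charge} gives $D_{\rm bl}\le\alpha g$. Conversely, jam the first $\lfloor\alpha L\rfloor$ slots of each frame of length $L$. In \eqref{eq:intervals}, the intervals inside one such burst contribute
\[
\sum_n\delta_n(b^n-a^n)\big(\lfloor\alpha L\rfloor-n+1\big)^+\ge g\lfloor\alpha L\rfloor-C_0,
\]
and all other terms are nonnegative. Letting $L\to\infty$ yields $D_{\rm bl}=\alpha g$.

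Next, let $x=\ln(1/\alpha)$ and $\beta=\psi_\ell(x)\ge0$. For a policy with delay $\tau$, conditioning and Lemma~\ref{lem:order} give
\begin{equation}\label{eq:price}
\E[d(t)w(K(t))]=g\,\E[d(t)W(t)]\le g\beta\,\E d(t)+g\,\E(\psi_\ell(\eta)-\beta)^+ .
\end{equation}
Combining this with \eqref{eq:duty}, \eqref{eq:charge} and \eqref{eq:stop}, we obtain $D_\tau\le\alpha g\gamma_\ell(x)$.

For the lower bound, apply Lemma~\ref{lem:sharp} with $N=1$ and $\pi=\ind_{[x',\infty)}$, where $x'>x$. By \eqref{eq:agree}, the duty cycle is at most $e^{-x'}+q$, which is below $\alpha$ for small $q$. The extremal limit of $D/g$ is at least $e^{-x'}\gamma_\ell(x')$. It remains to let $x'\downarrow x$. For $\ell=0$, this construction has $\tau=0$.
\end{IEEEproof}

\begin{remark}
In~\cite{source}, the adversary pays a price $\lambda$ per jammed slot in place of \eqref{eq:duty}. A blind adversary then improves on not jamming by $(g-\lambda)^+$. Inequality \eqref{eq:price} also holds with $\ell=0$ and $\beta=\lambda/g$. It shows that an adversary with feedback improves on not jamming by at most $g(1+x/2)e^{-x}$, where $x=\sqrt{1+4\lambda/g}-1$.
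\end{remark}

\begin{remark}\label{rem:neg}
The condition on the eigenvalues cannot be dropped. For the source that alternates between two states, $\Delta(t)$ is the parity of $k(t)$, and
\[
\E\Delta(t)=a\big(1-\E\Delta(t-1)\big)+pq\,\E\big[d(t)\ind\{\Delta(t-1)=0\}\big].
\]
The damage is thus $pq/(1+a)$ times the frequency of attacks made when $\Delta(t-1)=0$. At least half of the slots are of this kind, so with $\alpha=1/2$ and $\tau=0$ the frequency can be $1/2$. For any fixed schedule, the recursion gives $\Pr(\Delta(t)=0)\le1/(1+a)+q+a^t$, so a blind adversary achieves at most $(1/(1+a)+q)/2$. As $p,q\to0$, the ratio of these frequencies tends to $2$, which exceeds $(1+\frac12\ln2)^2\approx1.81$.
\end{remark}

\section{Multi-Source Scenario}\label{sec:multi}
In this section, the adversary chooses in each slot which channels to jam. We first let it hear every channel. We then consider an adversary with less information, and one with more.

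\subsection{Problem Statement}
There are $N$ independent subsystems as in Section~\ref{sec:single}, each with its own admissible source and its own parameters $p_i,q_i,\tau_i$. The adversary must satisfy $\sum_id_i(t)\le M$ in every slot, where $1\le M<N$. Its damage is $\liminf_T\sum_iG_{i,T}/T$. Let $D_{\rm bl}$ be the supremum of the damage over blind policies. Let $D_{\boldsymbol\tau}$ be the supremum when the decision for slot $t$ may use the ACK/NACK messages of each channel $i$ up to slot $t-\tau_i-1$. For binary sources and zero delays, this is the restless bandit problem of~\cite{source}.

We order the subsystems so that $g_1\ge\dots\ge g_N$, put $g_{N+1}=0$, and define, for $x\ge0$,
\[
B(x)=\max\Big\{\sum_ig_iu_i:\ 0\le u_i\le1,\ \sum_iu_i\le x\Big\}=\sum_{j=1}^N(g_j-g_{j+1})\min\{j,x\}.
\]
Note that $B(\Gamma M)\le\Gamma B(M)$ for every $\Gamma\ge1$.

\subsection{Feedback from All Channels}
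With $H_1$ and $H_2$ as in \eqref{eq:H}, let
\begin{equation}\label{eq:Gamma}
\Gamma_\ell=\Gamma_\ell(N,M)=1+e^{-\ell}\Big[\Big(1+\frac\ell2\Big)H_1+\frac{H_1^2+H_2}4\Big].
\end{equation}
Denote by $S(x_1,\dots,x_N)$ the sum of the $M$ largest coordinates of a vector. The next lemma explains where $\Gamma_\ell$ comes from.

\begin{lemma}\label{lem:renyi}
Let $Z_i=\psi_\ell(\eta_i)$. Then $\E S(Z_1,\dots,Z_N)=M\Gamma_\ell$, and $\Gamma_\ell\le\gamma_\ell(\ln(N/M))$.
\end{lemma}
\begin{IEEEproof}
Let $L$ be the $(M+1)$th largest of $\eta_1,\dots,\eta_N$. By R\'enyi's representation~\cite{renyi}, $L$ has the law of $\sum_{j=M+1}^N\eta_j/j$, so it has mean $H_1$ and variance $H_2$. Given $L$, the $M$ larger values, taken in random order, exceed $L$ by independent exponential variables of mean one. Hence $\E S(Z_1,\dots,Z_N)=M\,\E\gamma_\ell(L)=M\Gamma_\ell$ by \eqref{eq:gamma}. For the inequality, take expectations in $S(Z_1,\dots,Z_N)\le M\beta+\sum_i(Z_i-\beta)^+$ with $\beta=\psi_\ell(\ln(N/M))$, and use \eqref{eq:stop}.
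\end{IEEEproof}

We can now prove our main result.

\begin{theorem}\label{thm:multi}
Let $1\le M<N$ and $\ell\ge0$, and consider independent subsystems with admissible sources.
\begin{enumerate}
\item Jamming channels $1,\dots,M$ in every slot is an optimal blind policy, and $D_{\rm bl}=B(M)$.
\item If $\nu_i\tau_i\ge\ell$ for all $i$, then $D_{\boldsymbol\tau}\le B(M\Gamma_\ell)\le\Gamma_\ell D_{\rm bl}$.
\item For every $N$, $M$ and $\ell$, the factor $\Gamma_\ell$ cannot be reduced, even for identical binary subsystems.
\end{enumerate}
In particular, without delay, $\sup D_{\boldsymbol0}/D_{\rm bl}=(1+H_1/2)^2+H_2/4$.
\end{theorem}
\begin{IEEEproof}
For a blind policy, slot $t$ contributes $\sum_ig_i\E d_i(t)\le B(M)$ to the sum of the upper bounds in \eqref{eq:charge}. The stated policy has damage $g_1+\dots+g_M=B(M)$. This proves the first part.

For the second part, let $\mathcal H_t$ be generated by the private randomness and by $c_i(u),\sigma_i(u)$ for all $i$ and $u\le t-\tau_i-1$. By induction on $t$, the decision for slot $t$ is $\mathcal H_t$-measurable. Conditioning on $\mathcal H_t$, we get
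\begin{equation}\label{eq:slot}
\E\sum_id_i(t)w_i(K_i(t))=\E\sum_id_i(t)g_iW_i(t)\le\E S\big(g_1W_1(t),\dots,g_NW_N(t)\big).
\end{equation}
The variables $W_i(t)$ are independent, since $W_i(t)$ is a function of $c_i$ alone. As a function of one coordinate $x_i$, the sum $S$ is a constant plus $(x_i-\beta)^+$, where $\beta$ is the $M$th largest of the other coordinates. By Lemma~\ref{lem:order}, replacing $W_i(t)$ by $Z_i$, one coordinate at a time, therefore cannot decrease the right side of \eqref{eq:slot}. This is a standard use of the increasing convex order~\cite{shaked}.

Next, write
\[
(g_1Z_1,\dots,g_NZ_N)=\sum_{j=1}^N(g_j-g_{j+1})(Z_1,\dots,Z_j,0,\dots,0).
\]
Since $Z_i\ge0$ and $\E Z_i=1$, Lemma~\ref{lem:renyi} gives $\E S(Z_1,\dots,Z_j,0,\dots,0)\le\min\{j,M\Gamma_\ell\}$. As $S$ is subadditive and positively homogeneous, \eqref{eq:slot} is at most $B(M\Gamma_\ell)$. The second part now follows from Lemma~\ref{lem:charge}.

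For the third part, let $\pi$ in Lemma~\ref{lem:sharp} select the $M$ largest coordinates, with ties broken by index. By Lemma~\ref{lem:renyi}, the extremal limit of $D/g$ is at least $M\Gamma_\ell$, whereas $D_{\rm bl}=Mg$.
\end{IEEEproof}

\begin{remark}
The bound $B(M\Gamma_\ell)$ converts information into hardware: a blind adversary that jams $\min\{N,\lceil M\Gamma_\ell\rceil\}$ fixed channels does at least as much damage as any listening adversary that jams $M$. The theorem also gives a design rule. Since $\nu_i\ge p_i$, withholding the feedback of channel $i$ for $\lceil\ell/p_i\rceil$ slots limits the ratio to $\Gamma_\ell$. Applying this rule requires neither the $q_i$ nor the transition matrices.
\end{remark}

\subsection{Feedback from the Jammed Channels Only}
For fixed $M$, the factor $\Gamma_0$ grows as $\frac14\ln^2N$. We show next that this growth requires listening to channels that are not under attack. A policy is \emph{narrowband} if it observes, without delay, the ACK/NACK message of channel $i$ in slot $u$ only when $d_i(u)=1$. Let $D_{\rm nb}$ be the supremum of the damage over such policies.

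\begin{theorem}\label{thm:narrow}
For independent subsystems with admissible sources and all $1\le M<N$,
\[
D_{\rm nb}\le B(5M/2)\le\tfrac52D_{\rm bl}.
\]
For every $M$, the supremum of $D_{\rm nb}/D_{\rm bl}$ over $N$ and over identical binary subsystems is $5/2$.
\end{theorem}
\begin{IEEEproof}
We reveal $c_i(u)$ and $\sigma_i(u)$ to the adversary whenever $d_i(u)=1$. Let $\mathcal G_t$ be generated by the private randomness and the values revealed before slot $t$. The choice of what to reveal depends only on this randomness and on values already revealed. Hence, given $\mathcal G_t$, the unrevealed variables are still independent with their original laws.

Fix a channel and drop its index. Let $J(t)$ be the length of the final run of zeros in the list of its values of $c$ revealed before $t$, with $J(1)=0$. Read its unrevealed values of $c$ backward from slot $t-1$, and let $Y$ count the zeros before the first one. Then $Y$ is geometric given $\mathcal G_t$, and $K(t)\le J(t)+Y$. Thus
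\[
\E[d(t)w(K(t))]\le\E[d(t)m(J(t))].
\]
Put $\bar m=\E m(Y)$ and $V(j)=\sum_{n\ge0}a^n\big(m(j+n)-m(n)\big)$. Then $V$ is bounded and nonnegative, $V(0)=0$, and $V(j)-aV(j+1)=m(j)-\bar m$. If $d(t)=0$, then $J$ is unchanged. If $d(t)=1$, then $J$ increases by one with probability $a$, and otherwise becomes $0$. Therefore
\[
\E[V(J(t+1))-V(J(t))\mid\mathcal G_t]=d(t)\big(\bar m-m(J(t))\big).
\]
Summing over $t$ and using Lemma~\ref{lem:charge}, we obtain $G_T\le\bar m\sum_{t\le T}\E d(t)$. By Lemma~\ref{lem:incr},
\[
\bar m\le g\,\E h\big(\nu\lfloor\eta/\nu\rfloor\big)\le g\,\E h(\eta)=\tfrac52g .
\]
Also, $0\le G_T\le gT$ by \eqref{eq:intervals} and \eqref{eq:charge}. The numbers $u_i=G_{i,T}/(g_iT)$ thus lie in $[0,1]$ and sum to at most $5M/2$. This proves the upper bound.

For the lower bound, take $N=Mn$ identical binary subsystems, split into $M$ groups of size $n\ge2$. Within each group, jam one channel until it returns an ACK, and then move to the next in cyclic order. Fix a group, a slot $t$, and integers $0\le i\le n-2$ and $0\le j\le t-2$. Put $u=t-1-j$. Consider the event that the channel jammed in slot $u$ returns an ACK, and that the next channel has $c(u-i)=1$ and $c=0$ on $(u-i,t-1]$. This next channel was not jammed in the $n-1$ slots ending with $u$, so the values involved are unrevealed at the end of slot $u$. The event therefore has probability $p(1-q)\cdot pa^{i+j}$. On it, that channel is jammed in slot $t$ and has $K(t)=i+j$. These events are disjoint for distinct $(i,j)$. Lemma~\ref{lem:charge} gives
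\[
\frac{D_{\rm nb}}{Mg}\ge(1-q)\sum_{i=0}^{n-2}\sum_{j\ge0}p^2a^{i+j}\frac{w^-(i+j)}g .
\]
As $n\to\infty$, the right side tends to $(1-q)\E w^-(\lfloor\eta/\nu\rfloor+\lfloor\eta'/\nu\rfloor)/g$. By \eqref{eq:limit} and Fatou's lemma, the extremal limit of this quantity is at least $\E\psi(\eta+\eta')=\E h(\eta)=5/2$.
\end{IEEEproof}

\subsection{Knowledge of the AoII}
For comparison, let $D_{\rm om}$ be the supremum of the damage when the decision for slot $t$ may use the values $\Delta_i(u)$, $u<t$, as in~\cite{omni}.

\begin{proposition}\label{prop:omni}
For all $1\le M<N$, the supremum of $D_{\rm om}/D_{\rm bl}$ over systems with binary sources is $N/M$.
\end{proposition}
\begin{IEEEproof}
Let $f\in\{a,b\}$ be the loss probability of a channel in slot $t$. Its AoII increases by one with probability $rf$ if $\Delta(t-1)=0$, and with probability $(1-r)f$ if $\Delta(t-1)>0$. Otherwise it becomes $0$. Since $r\le1-r$ and $a\le b$, a coupling by common uniform variables bounds $\Delta(t)$ by the AoII under jamming in every slot. Thus $D_{\rm om}\le\sum_ig_i\le(N/M)D_{\rm bl}$.

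Conversely, take identical subsystems with $q=1/2$, and jam as many channels with $\Delta_i(t-1)>0$ as the constraint allows. Fix $p$ and let $r\to0$. By the coupling, $\E\Delta_i(t)\le r\sum_nnb^n$, so all estimates are correct at any given time with probability $1-O(r)$. Suppose that they are correct at time $t-n$, and that the only transition of any source in the next $n$ slots is that of source $i$ in the first one. Then $\Delta_i(t)=n$ with probability $ab^{n-1}$. By Fatou's lemma, the average AoII of each source is at least $r\,a/(1-b)^2-o(r)=4ra/p^2-o(r)$. It is $ra/p^2+o(r)$ without jamming, and $4rb/p^2+o(r)$ under jamming in every slot. Hence
\[
\liminf_{r\to0}\frac{D_{\rm om}}{D_{\rm bl}}\ge\frac NM\cdot\frac{3a}{4b-a},
\]
and the right side tends to $N/M$ as $p\to0$.
\end{IEEEproof}

\begin{remark}
The sources of~\cite{source} transmit in every slot in order to hide the mismatch. Proposition~\ref{prop:omni} and Theorem~\ref{thm:multi} measure what hiding it achieves: the worst-case advantage over a blind adversary falls from $N/M$ to at most $(1+\frac12\ln\frac NM)^2$.
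\end{remark}

\section{Numerical Results}\label{sec:num}
In this section, we evaluate closed-form expressions to illustrate the size of the bounds. No simulation is involved.

\subsection{Single-Source Scenario}
Consider the threshold policy of~\cite{source}, which jams slot $t$ when $k(t-1)\ge n$. Its duty cycle is $\alpha=a^n/(1-q+qa^n)$. In the steady state, $\Pr(k\ge j)$ equals $q\alpha+(1-q\alpha)a^j$ for $j\le n$, and $\alpha b^{j-n}$ for $j\ge n$. For $p=0.1$, $q=0.2$ and $n=20$, we have $\alpha\approx0.147$. As $r\to0$, the damage of this policy is about $26.8r$, and the optimal blind damage is about $7.93r$. The ratio is $3.38$, against the bound $3.83$ of Theorem~\ref{thm:single}. Thus $p$ and $q$ need not be very small for the bound to be nearly attained.

\subsection{Multi-Source Scenario}
Table~\ref{tab:num} evaluates \eqref{eq:Gamma}. With one jammer and a thousand channels, immediate feedback can multiply the damage by more than $18$. A normalized delay of $5$ limits the gain to less than $23\%$.

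\begin{table}[h]
\centering
\caption{The worst-case ratio $\Gamma_\ell(N,M)$.}
\label{tab:num}
\begin{tabular}{ccccc}
\hline
$(N,M)$ & $\ell=0$ & $\ell=1$ & $\ell=3$ & $\ell=5$\\\hline
$(2,1)$ & $13/8$ & 1.32 & 1.07 & 1.01\\
$(10,5)$ & 1.77 & 1.40 & 1.09 & 1.02\\
$(10,1)$ & 4.00 & 2.46 & 1.29 & 1.05\\
$(100,1)$ & 9.73 & 4.98 & 1.75 & 1.13\\
$(1000,1)$ & 18.16 & 8.51 & 2.34 & 1.22\\\hline
\end{tabular}
\end{table}

For a particular system, \eqref{eq:slot} can say more. The experiment in~\cite{source} has $M=N/2$ and two classes of equal size, with $(p,q,r)=(0.2,0.2,0.4)$ and $(0.8,0.8,0.2)$. In the first class $\sup_kw(k)\approx0.109$, while in the second $w(0)\approx0.787$. The $M$ largest charges therefore always belong to the second class, and the right side of \eqref{eq:slot} equals $B(M)$. In that experiment, blindly jamming the second class is exactly optimal, and the feedback has no value.

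\section{Conclusion}\label{sec:conc}
In this paper, we determined the worst-case value of intercepted acknowledgments to a jammer, for independent memoryless channels and stationary reversible sources with nonnegative eigenvalues. The gain over the best blind attack is at most $(1+\frac12\ln\frac NM)^2$, and its exact worst case is given by \eqref{eq:Gamma} for every $N$, $M$ and lower bound on the normalized delay. The gain is at most $5/2$ if the adversary hears only the channels that it jams. Our proofs use the nonnegative representation \eqref{eq:spec} and the absence of channel memory. The corresponding constants for nonreversible sources and for Markov channels remain to be found.

\end{document}
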